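# The Minimax Limiting Distribution of the Maximal Deviation of Density and Hazard Rate Estimates for Hölder Exponents Below One

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider densities whose logarithm satisfies a Hölder condition on the quantile scale, with a known constant and a known exponent $0<\beta<1$. We find the limiting distribution of the smallest maximal relative deviation that any estimate can guarantee. This gives the narrowest honest confidence band to the order at which its width depends on the confidence level. The limit is double exponential, and its location is fixed by a constant $c_\beta$, a spectral radius per unit length. There is a critical exponent $\beta_*\in(2/5,1/2)$ such that $c_\beta=2^{-1/\beta}$ if and only if $\beta\ge\beta_*$. For $3/8\le\beta\le\beta_*$ we express $c_\beta$ through the ground state energy of the Rydberg blockade chain. For $\beta<3/8$ we only bound it. The same law holds for the hazard rates of these densities and for Hölder balls in Gaussian white noise.

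## I. Introduction

Let $X_1,\dots,X_n$ be drawn independently from a d.f. $F$ with density $f$. Write $Y_1<\dots<Y_n$ for the ordered sample and $F_n$ for the empirical d.f. Given a weight function $G$ with integral one and a window size $k$, put

$$f_{n,G}(x)=\frac{k/n}{\sum_i G\big((i-nF_n(x))/k\big)\,(Y_{i+1}-Y_i)}.\tag{1.1}$$

If $G$ is the indicator of a unit interval containing $0$, this is the histogram estimate of Van Ryzin (1973). Liu and Van Ryzin (1986) studied its maximal relative deviation over a compact interval $J$, defined for any estimate $T$ by

$$\Delta(T,f)=\sup_{x\in J}|T(x)-f(x)|/f(x).$$

For $k$ small enough to make the bias negligible, they obtained a double exponential limit, and from it confidence bands and a parallel result for the hazard rate. Bickel and Rosenblatt (1973) had treated kernel estimates, and Mack (1982) nearest neighbor estimates. Giné and Nickl (2010) and Chernozhukov, Chetverikov and Kato (2014) later constructed bands with data-driven windows and nearly optimal rates.

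Each of these results concerns a given estimate. Our aim is to determine how small the maximal deviation can be when all estimates are allowed.

The leading factor is known for Hölder classes. It was found by Korostelev (1993) in regression, Donoho (1994) in white noise, and Korostelev and Nussbaum (1999) for densities. Gaïffas (2007) gave a spatially varying version. However, the leading factor does not depend on the confidence level, which enters only at relative order $1/\log n$, after a term of relative order $\log\log n/\log n$. We know of no earlier minimax result at this precision.

Here we obtain both further terms for every exponent $0<\beta<1$. The problem reduces to finding the largest eigenvalue of a graph whose vertices are Hölder functions and whose edges are the hardest two-point testing problems. The squared eigenvector gives the least favorable prior. The same eigenvalue, approached from above, gives a nonlinear correction to (1.1) that attains the bound. The usual prior of bumps with independent signs attains the constant only for $\beta\ge\beta_*$.

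The kernel and the two-point problems are Korostelev's. Squared eigenfunctions appear as priors in the second order theory of Levit (1980) and Bickel (1981) for a bounded parameter. To evaluate $c_\beta$ we borrow the reflection method of Fröhlich, Israel, Lieb and Simon (1978).

Throughout, the exponent and the Hölder constant are known. The correction is obtained from a minimax theorem and is not given in closed form.

## II. Main Results

Fix $0<\beta<1$, $L>0$, $m>0$, $J=[a,b]$ and $J_\delta=[a-\delta,b+\delta]$, with $a<b$ and $\delta>0$. Let $\mathcal F$ be the class of densities with $f\ge m$ on $J_\delta$ and

$$|\log f(x)-\log f(y)|\le L\,|F(x)-F(y)|^\beta,\qquad x,y\in J_\delta.\tag{2.1}$$

Apart from the value of the constant, (2.1) is an ordinary Hölder condition. In this form, like $\Delta$ and (1.1), it does not depend on the unit of measurement. Put $p(f)=F(b)-F(a)$. Call $f_0\in\mathcal F$ *interior* if, on $J_\delta$, $f_0>m$, $\log f_0$ is Lipschitz, and (2.1) holds with some constant $L_0<L$.

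Let $\bar\Phi$ be the standard normal tail, and set

$$K(t)=(1-|t|^\beta)_+,\qquad \bar K=\frac{K}{\int K},\qquad \|K\|^2=\int K^2=\frac{4\beta^2}{(\beta+1)(2\beta+1)},\qquad \nu=\frac{\|K\|^2}{\int K}=\frac{2\beta}{2\beta+1}.$$

Define $h=h_n$ and $u=u_n$ by

$$u^2=\|K\|^2L^2nh^{2\beta+1},\qquad \bar\Phi(u)=h,\tag{2.2}$$

and let

$$k=nh,\qquad w=Lh^\beta,\qquad w_n(\lambda)=w\,(1+\nu\lambda/u^2).$$

With $q=2/(2\beta+1)$, the relation $\bar\Phi(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$ gives

$$\|K\|^2L^{-1/\beta}\,n\,w_n(\lambda)^{2+1/\beta}=q\log(\|K\|^2L^2n)-(q+1)\log(q\log n)-\log2\pi+2\lambda+o(1).\tag{2.3}$$

The leading term of (2.3) gives Korostelev's constant.

We next define $c_\beta$. Let $\mathcal H$ be the set of functions on $R$ with $|\theta(s)-\theta(t)|\le|s-t|^\beta$. Let $\mathcal H_\ell$ be the compact set of such functions on $[0,\ell]$ with $\theta(0)=0$. We say that $\theta$ has a *cusp* of sign $\eta=\pm1$ at $x$ if, for some level $z$,

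$$\theta=z+\eta K(\cdot-x)\quad\text{on the window }[x-1,x+1].$$

For $\mathcal H_\ell$ we require $1\le x\le\ell-1$. To *flip* the cusp is to replace $\theta$ by $\theta-2\eta K(\cdot-x)$. Join two elements of $\mathcal H_\ell$ by an edge if one is a flip of the other.

Write $\operatorname{rad}$ for the largest eigenvalue of the adjacency matrix of a finite graph. Let $\Lambda(\ell)$ be the supremum of $\operatorname{rad}$ over the components of $\mathcal H_\ell$, and put

$$c_\beta=\lim_{\ell\to\infty}\Lambda(\ell)/\ell.\tag{2.4}$$

Lemmas 1 and 2 show that the components are finite and that the limit exists.

**Theorem 1.** *Let $0<\beta<1$.*

(i) *There are estimates $\hat f_n$ such that, for every real $\lambda$,*

$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal F}\Big[P_f\{\Delta(\hat f_n,f)\le w_n(\lambda)\}-\exp\{-c_\beta\,p(f)\,e^{-\lambda}\}\Big]\ge0.$$

(ii) *Let $f_0$ be interior, let $\rho_n\to0$ with $\rho_n/w\to\infty$, and put $\mathcal F_n=\{f\in\mathcal F:|f-f_0|\le\rho_nf_0\}$. Then, with the supremum taken over all estimates,*

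$$\lim_{n\to\infty}\ \sup_{T_n}\ \inf_{f\in\mathcal F_n}P_f\{\Delta(T_n,f)\le w_n(\lambda)\}=\exp\{-c_\beta\,p(f_0)\,e^{-\lambda}\}.$$

For $0<\alpha<1$ let $\lambda_\alpha(p)=\log\{c_\beta p/|\log(1-\alpha)|\}$. The *relative half-width* of a band $0<l(x)\le r(x)$ is $\sup_J(r-l)/(r+l)$.

**Corollary.** *Let $\hat w=w_n(\lambda_\alpha(F_n(b)-F_n(a)))$. The band $[\hat f_n/(1+\hat w),\ \hat f_n/(1-\hat w)]$ has relative half-width $\hat w$ and asymptotic coverage at least $1-\alpha$, uniformly on $\mathcal F$.*

*Conversely, suppose that, uniformly on $\mathcal F_n$, a band has asymptotic coverage at least $1-\alpha$ and has relative half-width at most $w_n(\lambda)$ with probability tending to one. Then $\lambda\ge\lambda_\alpha(p(f_0))$.*

To evaluate $c_\beta$, let $\Gamma_M$ be the graph of sign vectors of length $M$ with no two consecutive plus signs. Two vectors are adjacent when they differ in one place. The sequence $\operatorname{rad}\Gamma_M$ is subadditive, so

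$$\chi=\lim_{M\to\infty}\operatorname{rad}(\Gamma_M)/M$$

exists. Up to sign, $\chi$ is the ground state energy per site of the Rydberg blockade, or PXP, chain (Fendley, Sengupta and Sachdev, 2004). Define three lengths by

$$d_0=2^{1/\beta},\qquad d_1^\beta+(d_1-1)^\beta=3,\qquad d_2=\{4/(1+3^\beta)\}^{1/\beta}.$$

**Theorem 2.** *We have $3/5\le\chi<2/3$. The equation $d_1=\chi d_0$ has a unique root $\beta_*$ in $(0,1)$, and $2/5<\beta_*<1/2$. Moreover,*

$$c_\beta=\begin{cases}2^{-1/\beta}&\text{if }\beta_*\le\beta<1,\\ \chi/d_1&\text{if }3/8\le\beta\le\beta_*.\end{cases}$$

*For every $0<\beta<\beta_*$,*

$$2^{-1/\beta}<\frac{\chi}{\max(d_1,d_2)}\le c_\beta\le\min\Big(\frac{\chi}{d_1},\ \frac2{d_0}\Big).$$

The proof of Theorem 1 also covers the ordinary Hölder ball in white noise.

**Theorem 3.** *Let $0<\beta<1$. Observe $dV=\theta\,dt+n^{-1/2}dW$ on $J_\delta$, where $W$ is a Brownian motion and $|\theta(s)-\theta(t)|\le L|s-t|^\beta$. Then*

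$$\lim_{n\to\infty}\ \sup_{T_n}\ \inf_\theta P_\theta\Big\{\sup_J|T_n-\theta|\le w_n(\lambda)\Big\}=\exp\{-c_\beta(b-a)e^{-\lambda}\}.$$

## III. Proofs

We first describe the graph (Lemmas 1 and 2). We then construct the correction and analyze it in a Gaussian model (Lemmas 3 to 5), and transfer the result to spacings (Lemma 6). The evaluation of $c_\beta$ rests on Lemma 7.

The letter $C$ denotes constants that do not depend on $n$. We often use the facts that $u^2\asymp\log n$, that $h$ and $w$ decrease like powers of $n$ up to logarithms, and that $\bar\Phi(u+y/u)\sim he^{-y}$ uniformly for bounded $y$. Three results are taken from the literature.

**Proposition 1** (Komlós, Major and Tusnády, 1975). *A uniform sample with empirical d.f. $F_n^*$ and a Brownian motion $W$ can be constructed together so that*

$$\sup_{0\le p\le1}\big|F_n^*(p)-p-n^{-1/2}(W(p)-pW(1))\big|=O_P(n^{-1}\log n).$$

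**Proposition 2** (Fan, 1953). *Let $\mathcal P$ be a compact convex Hausdorff set and $\mathcal T$ a convex set. Let $\Psi$ be a real function on $\mathcal P\times\mathcal T$ that is concave and upper semicontinuous in its first argument and convex in its second. Then $\inf_{\mathcal T}\max_{\mathcal P}\Psi=\max_{\mathcal P}\inf_{\mathcal T}\Psi$.*

**Proposition 3** (the Dudley and Borell inequalities; see Adler and Taylor, 2007). *Let $R$ be a continuous centered Gaussian process on $[-s,s]$ with $R(0)=0$ and $E(R(t)-R(t'))^2\le C|t-t'|^{1+\beta}$. There is a constant $C'$, depending only on $C$ and $\beta$, such that*

$$P\{\sup|R|>C's^{(1+\beta)/2}(1+y)\}\le2e^{-y^2/2},\qquad y\ge0.$$

**Lemma 1.** *Distinct cusps of a function are at least $2$ apart. All members of a component of $\mathcal H_\ell$ have the same cusp positions $x_1,\dots,x_M$, with $M\le\ell/2$, and the same levels $z_1,\dots,z_M$. They agree outside the windows. Thus the component is an induced subgraph of the cube $\{\pm1\}^M$.*

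*Proof.* If the windows of cusps at $x$ and $x'$ overlap, differentiation gives $|t-x|^{\beta-1}=|t-x'|^{\beta-1}$ on an interval. Since $\beta<1$, this forces $x=x'$. After a flip at $x$ there is still a cusp at $x$, so every other cusp has a window that the flip did not alter. ∎

For $\beta<1$ the Hölder condition acts at long range, so components cannot simply be laid end to end. We overcome this by folding their range.

**Lemma 2.** *For each large $\ell$ there is a connected set $\mathcal C\subset\mathcal H_\ell$ of nonnegative functions, vanishing at $0$ and $\ell$, with $\operatorname{rad}\mathcal C\ge\Lambda(\ell)-o(\ell)$. Any concatenation of members of $\mathcal C$, extended by zero, lies in $\mathcal H$. The limit (2.4) exists.*

*Proof.* Take a component with $\operatorname{rad}>\Lambda(\ell)-1$. Let $A=\ell^{\beta/2}$, and let $\varphi(v)$ be the distance from $v$ to $y+2A\mathbb Z$. Call $x_j$ *bad* if $(z_j-1,z_j+1)$ meets $y+A\mathbb Z$, or if $x_j$ lies within $\sqrt\ell+1$ of an end of $[0,\ell]$. Averaging over $y\in[0,A]$ shows that, for some $y$, at most $\ell/A+\sqrt\ell+2=o(\ell)$ positions are bad.

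The edges belonging to one position form a matching. Deleting the edges at all bad positions therefore lowers $\operatorname{rad}$ by $o(\ell)$. To a component of the remaining graph with the largest $\operatorname{rad}$, apply the map

$$\theta\mapsto\min\{\varphi(\theta(t)),\ t^\beta,\ (\ell-t)^\beta\}.$$

The images lie in $\mathcal H_\ell$, are nonnegative, and vanish at both ends. At a good position, $\varphi$ is an isometry on $[z_j-1,z_j+1]$, and the minimum equals its first term throughout the window. So the map is injective and carries flips to flips. Let $\mathcal C$ be its image.

If $s$ and $t$ lie in different blocks of a concatenation $\theta$, there is a zero of $\theta$ between them. Hence

$$|\theta(s)-\theta(t)|\le\max(\theta(s),\theta(t))\le|s-t|^\beta.$$

Since $\operatorname{rad}$ is additive over Cartesian products, $\Lambda(\ell')\ge[\ell'/\ell]\operatorname{rad}\mathcal C$ for all $\ell'$. The lower and upper limits in (2.4) are therefore equal. ∎

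For $\theta\in\mathcal H$ define the *defect*

$$D_\eta(x)=\int\bar K(t)\,\big\{|t|^\beta+\eta(\theta(x+t)-\theta(x))\big\}\,dt.$$

The integrand is nonnegative, and $D_\eta(x)=0$ exactly when $\theta$ has a cusp of sign $\eta$ at $x$.

**Lemma 3.** *There is $c>0$ such that, for all $\theta\in\mathcal H$ and $|x-x'|\le1$,*

$$D_+(x)+D_-(x')\ge c,\qquad D_\eta(x)+D_\eta(x')\ge c\,|x-x'|.$$

*Proof.* Compactness and Lemma 1 give the first inequality, and also the second when $|x-x'|\ge1/4$. By symmetry it remains to take $\eta=+1$, $x=-s$ and $x'=s$, with $0<s\le1/8$. The functions

$$e(t)=\theta(t)-\theta(x)+|t+s|^\beta,\qquad e'(t)=\theta(t)-\theta(x')+|t-s|^\beta$$

are nonnegative. For $1/4\le t\le1/2$,

$$(e+e')(t)+(e+e')(-t)\ge(e-e')(t)-(e-e')(-t)=2\{(t+s)^\beta-(t-s)^\beta\}\ge4\beta s.$$

At these points both defects carry weight at least $\bar K(5/8)$. Integration completes the proof. ∎

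Let $I_\ell=[-\ell,-1]\cup[1,\ell]$, and put $\theta_x(t)=\theta(x+t)-\theta(x+1)$ for $t\in I_\ell$. This is the part of $\theta$ seen outside the window at $x$. A flip at $x$ does not change it.

**Lemma 4.** *For every $\varepsilon>0$ there are $\ell$, $\gamma_0>0$ and a bounded Lipschitz functional $\tau$ on $C(I_\ell)$ with the following property. If $\theta\in\mathcal H$, the points $x_j\in[0,N]$ are at least $1$ apart, and $D_{\eta_j}(x_j)\le\gamma_0$ for all $j$, then*

$$\sum_j\exp\{-\eta_j\tau(\theta_{x_j})\}\le(c_\beta+\varepsilon)(N+\ell).$$

*Proof.* Choose $\ell$ so that $(\Lambda+5)/(\ell-2)\le c_\beta+\varepsilon$, where $\Lambda=\Lambda(\ell)$. Extend members of $\mathcal H_\ell$ by constants beyond $[0,\ell]$. For a function $\sigma$ on $[1,\ell-1]\times C(I_\ell)$, put

$$S(\sigma,\theta)=\sum\exp\{-\eta\,\sigma(y,\theta_y)\},$$

where the sum runs over the cusps $(y,\eta)$ of $\theta\in\mathcal H_\ell$.

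(a) *A Borel solution.* Let $N_i(\theta)$ be the number of walks of length $i$ starting from $\theta$. Being a cusp and being an edge are closed conditions, and cusps stay $2$ apart. Hence $N_i$ is upper semicontinuous. Also $N_i\le2^{\ell/4}\Lambda^i$. So

$$\psi=\sum_{i\ge0}(\Lambda+1)^{-i}N_i$$

is a bounded Borel function with $\psi\ge1$. The sum of $\psi$ over the neighbors of $\theta$ is at most $(\Lambda+1)\psi(\theta)$.

Let $E_\eta$ be the compact set of pairs $(y,\theta_y)$ that arise from cusps of sign $\eta$. A point of $E_\eta$ determines the function $\theta^\eta\in\mathcal H_\ell$ from which it arises, and does so continuously. On $E_+\cap E_-$ the functions $\theta^+$ and $\theta^-$ are neighbors. Define

$$\sigma_0=\log\frac{\psi(\theta^+)}{\psi(\theta^-)}\ \text{ on }E_+\cap E_-,\qquad \sigma_0=\eta\log\ell\ \text{ on }E_\eta\setminus E_{-\eta},$$

and $\sigma_0=0$ elsewhere. The cusps that can be flipped within $\mathcal H_\ell$ contribute at most $\Lambda+1$ to $S(\sigma_0,\theta)$. The others contribute at most $1/2$. Thus $S(\sigma_0,\theta)\le\Lambda+2$ for every $\theta$.

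(b) *A Lipschitz solution.* For a probability measure $\mu$ on $\mathcal H_\ell$,

$$\int S(\sigma,\theta)\,d\mu(\theta)=\int e^{-\sigma}d\mu_++\int e^{\sigma}d\mu_-,$$

where $\mu_\pm$ are finite Borel measures on $E_\pm$. Approximate $\sigma_0$, almost everywhere for $\mu_++\mu_-$, by uniformly bounded Lipschitz functions. This gives a bounded Lipschitz $\sigma$, depending on $\mu$, for which the integral is less than $\Lambda+3$.

For continuous $\sigma$, the function $S(\sigma,\cdot)$ is upper semicontinuous. The integral is therefore affine and weakly upper semicontinuous in $\mu$, and it is convex in $\sigma$. Proposition 2 yields a single bounded Lipschitz $\sigma_1$ with $S(\sigma_1,\theta)\le\Lambda+4$ for all $\theta\in\mathcal H_\ell$.

(c) *Approximate cusps.* There is $\gamma_0>0$ such that

$$\sum_j\exp\{-\eta_j\sigma_1(y_j,\theta_{y_j})\}\le\Lambda+5\tag{3.1}$$

whenever $\theta\in\mathcal H_\ell$, the $y_j\in[1,\ell-1]$ are at least $1$ apart, and $D_{\eta_j}(y_j)\le\gamma_0$. Otherwise, letting $\gamma_0\to0$ along a convergent subsequence would contradict (b).

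(d) *Averaging.* For $g\in C(I_\ell)$, let $g^y(t)=g(\max(-y,\min(t,\ell-y)))$, and put

$$\tau(g)=\frac1{\ell-2}\int_1^{\ell-1}\sigma_1(y,g^y)\,dy.$$

Apply Jensen's inequality to each term of the sum in the lemma, and substitute $y=x_j-s$. For each $s$, the terms with $x_j-s\in[1,\ell-1]$ form a sum of the type (3.1) for the restriction of $\theta(s+\cdot)-\theta(s)$ to $[0,\ell]$. Only $s\in[-\ell,N]$ contributes. The total is at most $(\Lambda+5)(N+\ell)/(\ell-2)$. ∎

We now consider the rescaled Gaussian model

$$dV=\theta\,dt+(\|K\|/u)\,dW,\qquad\theta\in\mathcal H.\tag{3.2}$$

Take $\ell$ and $\tau$ from Lemma 4, and a small $\varepsilon_1\in(0,1/4)$. For $t\in I_\ell$ let

$$G_t(s)=\varepsilon_1^{-1}\bar K\big((s-t-2\varepsilon_1\operatorname{sgn}t)/\varepsilon_1\big).$$

These weights vanish on $|s|\le1+\varepsilon_1$. Define

$$\hat\theta(x)=\int\bar K(s-x)\,dV(s)+\frac{\nu}{u^2}\,\tau(g_x),\qquad g_x(t)=\int(G_t-G_1)(s-x)\,dV(s).\tag{3.3}$$

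**Lemma 5.** *If $\varepsilon_1$ is small enough, then for every $\lambda$, uniformly in $\theta\in\mathcal H$ and $N\le C/h$,*

$$P\Big\{\sup_{[0,N]}|\hat\theta-\theta|\le1+\nu\lambda/u^2\Big\}\ge\exp\{-(c_\beta+2\varepsilon)Nhe^{-\lambda}\}-o(1).$$

*Proof.* Let $Z(x)=\|K\|^{-1}\int K(s-x)\,dW(s)$, a stationary process with unit variance. The noise in the first term of (3.3) is $(\nu/u)Z(x)$, and $\int\bar K(t)|t|^\beta dt=1-\nu$. Hence $\eta(\theta(x)-\hat\theta(x))>1+\nu\lambda/u^2$ if and only if

$$-\eta Z(x)>u+\frac u\nu D_\eta(x)+\frac{\lambda+\eta\tau(g_x)}u.\tag{3.4}$$

Call this a *failure* at $(x,\eta)$.

Put $\gamma=u^{-2}\log^2u$. We claim that, for fixed $A$ and uniformly in $u/2\le v\le2u$,

$$P\Big\{\sup_{|t|\le A\gamma}Z(t)>v\Big\}\le(1+o(1))\,\bar\Phi(v).\tag{3.5}$$

Write $Z(t)=r(t)Z(0)+R(t)$, where $0\le r\le1$ and $R$ is independent of $Z(0)$. Let $R^*=\sup_{|t|\le A\gamma}|R(t)|$. Since $\|K(\cdot+t)-K\|^2\le2|t|^{1+\beta}$, Proposition 3 applies. Since $u\gamma^{(1+\beta)/2}\to0$, it gives $Ee^{3uR^*}\to1$ and $P(R^*\ge v)=o(\bar\Phi(v))$.

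The probability in (3.5) is at most $E\bar\Phi(v-R^*)+P(R^*\ge v)$. The normal hazard rate is at most $v+1$ on $(-\infty,v]$, so $\bar\Phi(v-R^*)\le\bar\Phi(v)e^{(v+1)R^*}$. This proves (3.5).

Call $(x,\eta)$ *critical* if $x\in[0,N]$ and $D_\eta(x)\le\gamma$. Cover $[0,N]$ by intervals of length $\gamma$. As $\tau$ is bounded, (3.4) and (3.5) bound the probability of any noncritical failure by

$$C(N/\gamma+1)\,h\,e^{-\log^2u}=o(1).$$

Choose a maximal family of critical pairs $(x_j,\eta_j)$ whose positions are more than $1$ apart. By Lemma 3, for large $n$ every critical pair has the form $(x,\eta_j)$ with $|x-x_j|\le A\gamma$, where $A=2/c$. Let $B_j$ be the event of a failure at some $(x,\eta_j)$ with $|x-x_j|\le A\gamma$.

Let $\Omega_j$ be the event that the noise in $\int G_t(s-x)\,dV(s)$ is at most $\varepsilon_1^\beta$ in absolute value, for all $t\in I_\ell$ and $|x-x_j|\le A\gamma$. The noise level in (3.2) tends to zero, so $P(\Omega_j)\to1$ uniformly in $j$. Once $2A\gamma<\varepsilon_1$, the supports of the weights involved are disjoint, and $\Omega_j$ is independent of $\{Z(x):|x-x_j|\le A\gamma\}$.

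On $\Omega_j$ we have $\|g_x-\theta_{x_j}\|_\infty\le10\varepsilon_1^\beta$. Therefore $|\tau(g_x)-\tau(\theta_{x_j})|\le\varepsilon_2$, where $\varepsilon_2=10\varepsilon_1^\beta\operatorname{Lip}(\tau)$. Off $\Omega_j$ we use the boundedness of $\tau$ and the independence just noted. By (3.4) and (3.5),

$$P(B_j)\le(1+o(1))\,h\,e^{-\lambda+\varepsilon_2}\exp\{-\eta_j\tau(\theta_{x_j})\}.$$

For small $\varepsilon_1$, Lemma 4 now gives

$$\sum_jP(B_j)\le(c_\beta+2\varepsilon)Nhe^{-\lambda}+o(1).$$

Each $B_j$ has probability $O(h)$ and depends only on the increments of $W$ within distance $\ell+1$ of $x_j$. Cut $[0,N]$ into stretches of length $h^{-1/2}$, separated by gaps of length $2\ell+2$. The events with $x_j$ in a gap have total probability $O(h^{1/2})$. Different stretches are independent, and each contains a failure with probability $O(h^{1/2})$. So the probability that no $B_j$ occurs is at least $\exp\{-(1+o(1))\sum_jP(B_j)\}-o(1)$. ∎

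The equivalence of density estimation and white noise (Nussbaum, 1996) requires $\beta>1/2$. We therefore pass to spacings directly. For $f\in\mathcal F$, let $\vartheta=\log f\circ F^{-1}$ on $F(J_\delta)$, extended by constants. Realize the sample as the image under $F^{-1}$ of the uniform sample in Proposition 1.

**Lemma 6.** *Let $G$ range over continuous functions with integral one, uniformly bounded variation, and support in $[-\ell-1,\ell+1]$. Uniformly in $G$, $x\in J$ and $f\in\mathcal F$,*

$$\log f_{n,G}(x)=\frac1h\int G\Big(\frac{p-F(x)}h\Big)\{\vartheta(p)\,dp+n^{-1/2}dW(p)\}+O_P(w^{3/2}).$$

*Proof.* Put $p_0=F(x)$ and

$$T(t)=h^{-1}\{F_n^*(p_0+ht)-F_n^*(p_0)\}=t+\xi(t).$$

We consider $|t|\le\ell+2$. For large $n$, the point $p_0+ht$ then lies in $F(J_\delta)$, because $f\ge m$.

We have $w^2\asymp k^{-1}\log n$ and $n^{-1/2}=O(w^{3/2})$. Proposition 1 therefore gives

$$\xi(t)=h^{-1}n^{-1/2}\{W(p_0+ht)-W(p_0)\}+O_P(w^{3/2}).\tag{3.6}$$

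By Lévy's modulus of continuity, $\sup|\xi|=O_P(w)$, and $\xi$ oscillates by $O_P(w^{3/2})$ over intervals of length $O(w)$. The jumps of $T$ equal $1/k$. Its generalized inverse thus satisfies $T^{-1}(s)=s-\xi(s)+O_P(w^{3/2})$, and

$$\int G(T(t))\,dt=-\int T^{-1}(s)\,dG(s)=1-\int G\,d\xi+O_P(w^{3/2}).$$

Bounded variation also gives $\int|G(T(t))-G(t)|\,dt=O_P(w)$.

Since $F^{-1}$ has derivative $e^{-\vartheta}$, with probability tending to one (1.1) can be written as

$$1/f_{n,G}(x)=\int G(T(t))\,e^{-\vartheta(p_0+ht)}\,dt.$$

By (2.1), $\vartheta(p_0+ht)-\vartheta(p_0)=O(w)$. Expanding the exponential, we get

$$\frac{f(x)}{f_{n,G}(x)}=1-\int G\,d\xi-\int G(t)\{\vartheta(p_0+ht)-\vartheta(p_0)\}\,dt+O_P(w^{3/2}).$$

Take logarithms and use (3.6). ∎

*Proof of Theorem 1(i).* Define

$$\hat f_n(x)=f_{n,\bar K}(x)\exp\Big\{\frac{\nu w}{u^2}\,\tau(\hat g_x)\Big\},\qquad\hat g_x(t)=\frac1w\log\frac{f_{n,G_t}(x)}{f_{n,G_1}(x)}.\tag{3.7}$$

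Set $\hat f_n(x)=1$ if one of these expressions is undefined.

Substitute $p=F(a)+ht$ and divide by $w$. By (2.2), the process $\vartheta\,dp+n^{-1/2}dW$ becomes (3.2), and $J$ becomes $[0,N]$ with $N=p(f)/h$. Lemma 6 and the Lipschitz property of $\tau$ give

$$\Delta(\hat f_n,f)\le w\sup_{[0,N]}|\hat\theta-\theta|+O_P(w^{3/2}).$$

The remainder is $o_P(w/u^2)$, so it changes $\lambda$ by $o_P(1)$. Lemma 5 now proves (i) with $c_\beta+2\varepsilon$ in place of $c_\beta$.

By monotonicity in $\lambda$, this bound is uniform on bounded sets of $\lambda$. We may therefore let $\varepsilon$ decrease to zero sufficiently slowly with $n$, obtaining one sequence of estimates for all $\lambda$. ∎

*Proof of Theorem 1(ii).* By (i), we need only bound the probability from above. Fix $\lambda'>\lambda$ and a set $\mathcal C\subset\mathcal H_\ell$ from Lemma 2. Put

$$L'=L(1-u^{-3}),\qquad n'=n(1+u^{-3}),\qquad h'=h\Big(1+\frac{\nu\lambda'}{\beta u^2}\Big),$$

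and let $w'=L'h'^\beta$ and $u'^2=\|K\|^2L'^2n'h'^{2\beta+1}$. Then

$$w'=w_n(\lambda')+o(w/u^2),\qquad u'^2=u^2+2\lambda'+o(1),\qquad\bar\Phi(u')\sim he^{-\lambda'}.\tag{3.8}$$

(a) *The alternatives.* Let $B=[p(f_0)/(\ell h')]$. For $\omega\in\mathcal C^B$, let $\theta_\omega$ be the concatenation of its members. Put

$$\zeta_\omega(p)=w'\theta_\omega\big((p-F_0(a))/h'\big),\qquad g_\omega=f_0\exp(\zeta_\omega\circ F_0),\qquad f_\omega=g_\omega\Big/\int g_\omega.$$

Since $0\le\zeta_\omega\le Cw$, we have $f_\omega=f_0(1+O(w))$.

Let $x,y\in J_\delta$ and $s=|F_0(x)-F_0(y)|$. As $f_0$ is interior,

$$|\log f_\omega(x)-\log f_\omega(y)|\le\min\{Cs+L's^\beta,\ L_0s^\beta+Cw\}.$$

Use the first bound for $s\le Ah$ and the second for $s>Ah$, where $A$ is a large constant. For large $n$, both are at most $L(1-u^{-3}/2)s^\beta$ in their ranges. Also $|F_\omega(x)-F_\omega(y)|=s(1+O(w))$. Hence all the $f_\omega$ belong to $\mathcal F_n$ for large $n$.

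(b) *Reduction to independent blocks.* Observe a Poisson process with intensity $n'g_\omega$, and let $N_0$ be its total count. Uniformly in $\omega$, we have $P(N_0\ge n)\to1$ and $N_0/n'=\int g_\omega+O_P(n^{-1/2})$. When $N_0\ge n$, a random selection of $n$ points is a sample from $f_\omega$. Compute $T_n$ from it.

If $\Delta(T_n,f_\omega)\le w_n(\lambda)$, then (3.8) shows that, outside an event of probability $o(1)$,

$$\sup_J|\log(N_0T_n/n')-\log g_\omega|<w'.$$

Distinct functions $\log g_\omega$ differ by $2w'$ at some point of $J$, so this inequality identifies $\omega$. It suffices to bound the probability of identifying $\omega$ from the Poisson process. The restrictions of this process to the $B$ blocks are independent.

(c) *Two neighbors.* On the scale $p=F_0(x)$, two neighbors in a block have intensities $\mu$ and $e^\phi\mu$, where $\phi=\pm2w'K((\cdot-p_j)/h')$ for some $p_j$. We have

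$$\sup|\phi|=O(w),\qquad\int\phi^2d\mu=4u'^2(1+O(w)).$$

Let $P$ and $P'$ be their laws, and let $S=\log dP'/dP$. Let $\bar P$ be the law with intensity $e^{\phi/2}\mu$. Then

$$\frac{dP}{d\bar P}=\exp\Big\{-\frac12\int(e^{\phi/2}-1)^2d\mu\Big\}e^{-S/2}=(1+o(1))\,e^{-u'^2/2}e^{-S/2}.$$

Under $\bar P$, the variable $S$ has mean $O(wu^2)$ and variance $4u'^2(1+O(w))$. It is infinitely divisible with jumps of size $O(w)$. By the Berry–Esseen theorem, its d.f. is within $O(w/u)$ of the normal d.f. with these moments. Integrating $e^{-S/2}$ over $\{S>t\}$, we obtain for fixed $t$

$$P(S>t)=(1+o(1))\frac{e^{-u'^2/2}e^{-t/2}}{u'\sqrt{2\pi}}=(1+o(1))\,\bar\Phi(u')\,e^{-t/2}.\tag{3.9}$$

This holds uniformly over blocks and pairs of neighbors.

(d) *The prior.* Let $\psi$ be the positive unit eigenvector of $\mathcal C$. Give the blocks independent priors $\psi^2$. The best rule chooses the posterior mode in each block. It errs whenever a neighbor $\theta'$ of the true $\theta$ has larger posterior probability, that is, whenever $S>2\log\{\psi(\theta)/\psi(\theta')\}$.

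For different neighbors these events are independent, since the windows are disjoint. By (3.9), the error probability in each block is at least

$$(1+o(1))\,\bar\Phi(u')\sum_\theta\psi(\theta)^2\sum_{\theta'\sim\theta}\frac{\psi(\theta')}{\psi(\theta)}=(1+o(1))\,he^{-\lambda'}\operatorname{rad}\mathcal C.$$

The probability of success in all $B$ blocks is therefore at most

$$\exp\{-p(f_0)\,e^{-\lambda'}\operatorname{rad}(\mathcal C)/\ell\}+o(1).$$

Let $\ell\to\infty$ and $\lambda'\downarrow\lambda$. ∎

*Proof of Theorem 3.* After rescaling, Lemma 5 with $N=(b-a)/h$ shows that the limit is attained. For the converse, use the functions $\zeta_\omega$, placed on $J$, as signals, with $L'=L$ and $n'=n$. They lie in the Hölder ball by Lemma 2, and the blocks are independent. Now $P(S>t)=\bar\Phi(u'+t/(2u'))$ exactly. Thus (3.9) holds, and step (d) applies unchanged. ∎

*Proof of the Corollary.* The value $\lambda_\alpha(p(f))$ stays in a bounded set and is estimated consistently, uniformly on $\mathcal F$. The coverage statement follows from Theorem 1(i).

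If a band $[l,r]$ covers $f$, then $\Delta(2lr/(l+r),f)$ is at most its relative half-width. Theorem 1(ii) therefore gives $\exp\{-c_\beta p(f_0)e^{-\lambda}\}\ge1-\alpha$, which is the second assertion. ∎

We turn to the constant. By a *chain* we mean a path or ring of sites in which each bond forbids one of the four pairs of signs at its two ends. Its graph consists of the allowed sign vectors, adjacent when they differ at one site.

**Lemma 7.** *The graph of any path chain with $M$ sites has $\operatorname{rad}\le1+\chi(M-1)$.*

*Proof.* Cut a path at one site, or a ring of even length at two opposite sites. Two new chains are obtained by joining either side to its own mirror image across the cutting sites. We first show that

$$2\operatorname{rad}(\text{chain})\le\operatorname{rad}(\text{left side doubled})+\operatorname{rad}(\text{right side doubled}).\tag{3.10}$$

Write a unit top eigenvector as a family of matrices $\Psi_s$. Here $s$ gives the signs at the cutting sites. Rows and columns are indexed by the sign vectors on the left and right, and those that are forbidden given $s$ are zero. Let $A_l$ and $A_r$ be the adjacency matrices of the full cubes on the two sides. The eigenvalue equals

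$$\sum_s\{\operatorname{tr}(A_l\Psi_s\Psi_s^T)+\operatorname{tr}(A_r\Psi_s^T\Psi_s)\}+\sum_s\sum_{s'\sim s}\operatorname{tr}(\Psi_s^T\Psi_{s'}).$$

The families $P_s=(\Psi_s\Psi_s^T)^{1/2}$ and $Q_s=(\Psi_s^T\Psi_s)^{1/2}$ are unit vectors supported on the allowed configurations of the two doubled chains. The terms involving $A_l$ and $A_r$ in their two quadratic forms add up to twice the first sum above.

For the second sum we use the following inequality, due to Kennedy, Lieb and Shastry (1988). If $\Psi_s=\sum a_ix_iy_i^T$ and $\Psi_{s'}=\sum a'_jx'_jy_j'^T$ are singular value decompositions, then

$$2\operatorname{tr}(\Psi_s^T\Psi_{s'})=2\sum_{i,j}a_ia'_j\langle x_i,x'_j\rangle\langle y_i,y'_j\rangle\le\operatorname{tr}(P_sP_{s'})+\operatorname{tr}(Q_sQ_{s'}).$$

This proves (3.10).

Call a site of a ring *balanced* if the forbidden pairs on its two bonds use the same sign at that site. Among the rings of a given even length that maximize $\operatorname{rad}$, take one with the longest run of balanced sites. Suppose that some site is unbalanced. Cut at a site next to the end of this run, and double the side on which the run ends. By (3.10) the result is again a maximizer. The cutting sites have become balanced, so it has a longer run. This is a contradiction.

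All sites are therefore balanced. After relabeling signs, every bond forbids $(+,+)$. Hence every ring of even length $M$ has $\operatorname{rad}\le\operatorname{rad}\Gamma_M$.

Let $R_M$ be the largest $\operatorname{rad}$ of a path chain with $M$ sites. Close such a path into an even ring by adding one or two sites, with forbidden pairs that use $+$ at the new sites. Fixing the new sites at $-$ recovers the graph of the path. Thus $R_M\le\operatorname{rad}\Gamma_{M+2}$, and $\limsup R_M/M\le\chi$.

By (3.10),

$$2R_{i+j+1}\le R_{2i+1}+R_{2j+1}.$$

In particular $R_{2i+1}$ is convex in $i$, so all its increments are at most $2\chi$. Since $R_1=1$, the lemma follows for odd $M$. Taking $j=i+1$ gives it for even $M$. ∎

*Proof of Theorem 2.*

(a) *Upper bounds.* In a component of $\mathcal H_\ell$, keep only the positions whose sign actually changes. Consider two consecutive ones, at distance $d$, with levels $z$ and $z'$. By connectedness, their pair of signs takes at least three of its four values.

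If both $(+,-)$ and $(-,+)$ occur, comparison of the function values at the two cusps gives $d^\beta\ge2+|z-z'|$. Hence $d\ge d_0$.

If $d<d_0$, exactly one of these two pairs occurs, and it gives $|z-z'|\ge2-d^\beta$. Now compare the first cusp, which takes both values $z\pm1$, with the nearer end of the second window. This gives $|z-z'|+1\le(d-1)^\beta$. Together these inequalities imply $d\ge d_1$.

Call a gap *short* if $d<d_0$, and *long* otherwise. Each short gap has length at least $d_1$ and forbids one pair of signs. The component is thus a subgraph of a product of path chains, one for each maximal group of positions linked by short gaps. By Lemma 7,

$$\operatorname{rad}\le1+\#\{\text{long gaps}\}+\chi\,\#\{\text{short gaps}\}\le1+\ell\max(1/d_0,\ \chi/d_1).$$

Therefore

$$c_\beta\le\max(1/d_0,\ \chi/d_1).\tag{3.11}$$

If a function has two cusps of the same sign, each of which can be flipped, both mixed pairs occur. So these cusps are at least $d_0$ apart. All degrees are therefore at most $2(\ell/d_0+1)$, and $c_\beta\le2/d_0$.

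(b) *Lower bounds.* We have $2<d_1<d_0$. Also $d_0/d_2=\{(1+3^\beta)/2\}^{1/\beta}$ is a power mean of $1$ and $3$. It increases with $\beta$ and lies in $[\sqrt3,2]$.

Take $\max(d_1,d_2)\le d\le d_0$ and put $z=2-d^\beta\ge0$. Then

$$z+1\le(d-1)^\beta,\qquad(2d)^\beta\ge2,\qquad(3d)^\beta\ge2+z.\tag{3.12}$$

Place cusps at $x_j=jd$, $j=1,\dots,M$, with levels $z_j=z$ for odd $j$ and $z_j=0$ for even $j$. Outside the windows set

$$\theta(y)=\max_j\{z_j+1-|y-x_j|^\beta\}.$$

We claim that $\theta\in\mathcal H$ provided no odd cusp of sign $+$ is next to an even cusp of sign $-$. When $d=d_0$, no restriction is needed.

The condition clearly holds for two points outside the windows, and for two points in one window.

Let $y$ be outside the open windows. For $i\ne j$, concavity and (3.12) give

$$|y-x_i|^\beta+|y-x_j|^\beta\ge1+(d-1)^\beta\ge2+z.$$

It follows that $|\theta(y)-z_i|\le|y-x_i|^\beta-1$ for every $i$. For $|t|\le1$ and either sign of the cusp, we get

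$$|\theta(y)-\theta(x_i+t)|\le|y-x_i|^\beta-|t|^\beta\le|y-x_i-t|^\beta.$$

It remains to compare $x_i+t$ and $x_j+t'$ for $i\ne j$ and $|t|,|t'|\le1$. Let $s$ be their distance. If $|i-j|\ge2$, or if $d=d_0$, then $|z_i-z_j|+2\le|x_i-x_j|^\beta$. The difference of the two values is then at most

$$|x_i-x_j|^\beta-|t|^\beta-|t'|^\beta\le s^\beta.$$

For neighboring cusps with equal signs, the difference is at most $z+\max(K(t),K(t'))$. By (3.12),

$$z+K(t)\le(d-1)^\beta-|t|^\beta\le s^\beta,$$

and likewise for $t'$. For the allowed mixed pair, the difference is $|z-K(t)-K(t')|$. Here $z\le s^\beta$ by the last display, and

$$K(t)+K(t')-z=d^\beta-|t|^\beta-|t'|^\beta\le s^\beta.$$

This proves the claim.

For $d=d_0$ we obtain the full cube, with $\operatorname{rad}=M$. For $d=\max(d_1,d_2)$, reversing the signs at even positions gives $\Gamma_M$. Hence

$$c_\beta\ge\max\{1/d_0,\ \chi/\max(d_1,d_2)\}.\tag{3.13}$$

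(c) *Bounds on $\chi$.* On $\Gamma_M$ use the trial vector $(2/3)^j$, where $j$ is the number of plus signs. Trial vectors of this kind were used by Ovchinnikov, Dmitriev, Krivnov and Cheranovskii (2003). The Rayleigh quotient is three times the mean of $j$ under weights $y^j$, with $y=4/9$. The sum of these weights grows like $\{(1+\sqrt{1+4y})/2\}^M$, and logarithmic differentiation shows that the mean is asymptotic to $M/5$. Thus $\chi\ge3/5$.

Let $A_j$ be the part of the adjacency matrix that changes site $j$. Up to boundary terms of bounded norm, the full matrix is

$$\sum_j\big(\tfrac14A_{j-1}+\tfrac12A_j+\tfrac14A_{j+1}\big).$$

Each summand has norm at most that of the corresponding weighted graph on the five allowed triples. This norm is the largest root of $x^4-x^2/2+1/32$. Hence $\chi\le\{(2+\sqrt2)/8\}^{1/2}<2/3$.

(d) *The transition.* The ratio $y=d_1/d_0$ solves

$$y^\beta+(y-2^{-1/\beta})^\beta=3/2.$$

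The left side increases in $y$ and decreases in $\beta$. So the ratio is continuous and strictly increasing in $\beta$. At $\beta=1/2$ it equals $25/36>2/3$. At $\beta=2/5$ it is below $3/5$, because the left side at $y=3/5$ is $1.52\ldots$ This proves that $\beta_*$ exists, is unique, and lies in $(2/5,1/2)$.

For $\beta\ge\beta_*$, both (3.11) and (3.13) equal $1/d_0$. For $\beta<\beta_*$ we have $d_1<\chi d_0$ and $d_2\le d_0/\sqrt3<\chi d_0$. The stated inequalities follow.

Finally, $d_2\le d_1$ if and only if

$$d_2^\beta\,\{1+(1-1/d_2)^\beta\}\le3.$$

Both $d_2$ and $d_2^\beta$ decrease in $\beta$, so the left side does too. At $\beta=3/8$ it equals $2.996\ldots$ Thus (3.11) and (3.13) coincide for all $\beta\ge3/8$. ∎

*Remark 1.* The correction in (3.3) cannot be dropped. In the model of Theorem 3, take the rescaled signal $\sum_jK(\cdot-2j)$. It has one cusp per two units of length, and the uncorrected kernel estimate fails at these cusps independently. Its limiting coverage is therefore at most $\exp\{-\frac12(b-a)e^{-\lambda}\}$, whereas $c_\beta<1/2$ by (3.11). Most of these cusps cannot be flipped within the Hölder class, and the correction detects this from the data outside the window.

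*Remark 2.* A prior with independent signs lives on a full cube. By step (a) of the last proof, its cusps must be at least $2^{1/\beta}$ apart. Such priors therefore attain $c_\beta$ exactly when $\beta\ge\beta_*$. Below $\beta_*$ it is more effective to crowd the cusps, stagger their levels and make their signs dependent.

*Remark 3.* The optimality in the Corollary is minimax over shrinking neighborhoods. At a fixed smooth density the band is conservative. For $\beta<3/8$, where we have not evaluated $c_\beta$, either upper bound in Theorem 2 may be substituted without loss of coverage.

## IV. Hazard Rate Estimation

For $f\in\mathcal F$ we have $1-F(b)\ge m\delta$, so the hazard rate $r=f/(1-F)$ is well defined on $J$. With $\hat f_n$ as in Theorem 1, estimate it by

$$\hat r_n(x)=\hat f_n(x)/(1-F_n(x)).$$

**Theorem 4.** *Let $0<\beta<1$, and let $\mathcal F$ and $\mathcal F_n$ be as in Theorem 1. For every $\lambda$,*

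$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal F}\Big[P_f\{\Delta(\hat r_n,r)\le w_n(\lambda)\}-\exp\{-c_\beta\,p(f)\,e^{-\lambda}\}\Big]\ge0,$$

*and, with the supremum taken over all estimates of the hazard rate,*

$$\lim_{n\to\infty}\ \sup_{T_n}\ \inf_{f\in\mathcal F_n}P_f\{\Delta(T_n,r)\le w_n(\lambda)\}=\exp\{-c_\beta\,p(f_0)\,e^{-\lambda}\}.$$

*Proof.* Uniformly on $J$ and over $\mathcal F$,

$$(1-F_n)/(1-F)=1+O_P(n^{-1/2}),$$

and $n^{-1/2}=o(w/u^2)$. Multiplying or dividing an estimate by $1-F_n$ therefore converts one problem into the other and changes $\lambda$ by $o_P(1)$. Apply Theorem 1(i) to $\hat f_n$ and Theorem 1(ii) to $(1-F_n)T_n$. The limits are continuous in $\lambda$, so both statements follow. ∎
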